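\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\E}{\mathcal E_W^n}
\newcommand{\Hp}{\mathcal H^+}
\newcommand{\B}{\mathcal B}
\newcommand{\by}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle_W}

\begin{document}

\title{A short proof of consensus for attention in transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-attention tends to merge the tokens of a deep transformer into one cluster.
Rodr\'iguez Abella, Silvestre and Tabuada proved this for a differential equation model with several heads and time-varying query and key matrices, when the tokens start in an open hemisphere.
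We give a proof that consists of one auxiliary linear equation and Gr\"onwall's inequality.
An observer who sees all the tokens from outside the sphere, and moves slowly towards the first one, never loses sight of any of them, while the visible cap shrinks to a point.
The argument needs no continuity of the weights, gives an explicit exponential rate, and is the same for full and auto-regressive attention.
We also give short proofs of the two auto-regressive consensus theorems of the same authors, after correcting the exceptional null set in one of them.
\end{abstract}

\maketitle

\section{Introduction}

A transformer~\cite{Vaswani} updates a list of tokens, layer after layer, by adding to each token a weighted average computed from the list. Repeated averaging can erase the differences between tokens, an effect established for pure attention in~\cite{Dong}. When depth is read as time and layer normalization as a projection, the tokens become interacting particles on a sphere~\cite{GLPR}, and their collapse becomes a question of consensus.

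Consensus from an open hemisphere has a long history in control theory; see~\cite{LagemanSun,Thunberg,ZhangZhu}. For attention with constant weights it is the cone collapse lemma of Geshkovski, Letrouit, Polyanskiy and Rigollet~\cite{GLPR}. Karagodin, Polyanskiy and Rigollet~\cite{KPR} proved consensus from almost every initial condition for auto-regressive attention, again with constant weights. Rodr\'iguez Abella, Silvestre and Tabuada~\cite{RST,RSTicml} allowed several heads and weights that change with depth. More recent work supplies explicit rates in smaller regions~\cite{Ye} and examines the role of the value matrix~\cite{KuehnYoon,Nguyen,Yi}.

The proofs of hemisphere consensus for attention in~\cite{GLPR,RST} follow the token that is lowest in a fixed direction. Its height is monotone, but the tokens usually gather in some other direction, so a further limiting argument is needed to show that they gather at all. We remove this step by letting the reference direction move.

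\subsection*{Contributions of the paper}

Our main contribution is a proof of the hemisphere theorem~\cite[Theorem~4.1]{RST}, in the stronger form of Theorem~\ref{thm:main}. The part of the unit sphere visible from an exterior point $w$ is the cap $\{y\mid w^\top y\geq1\}$. Tokens in an open hemisphere are all visible from some such point. We let this point follow the first token according to
\[
\dot w=c\,(y_1-w),
\]
where $c$ is a lower bound for the attention weights. One differentiation shows that all tokens stay visible. Since $|w|\to1$, the cap shrinks and the tokens merge. Remark~\ref{rem:compare} compares this argument with the earlier ones.

We then treat the other two theorems of~\cite{RST} that assert convergence to consensus; see Table~\ref{tab}. Theorem~\ref{thm:causal} gives asymptotic stability and almost global attraction for auto-regressive attention with identity value matrix, as announced in the introduction and Table~1 of~\cite{RST}. The formal statement~\cite[Theorem~5.1]{RST} also names a particular set of full measure on which convergence holds. That clause is false for three or more tokens (Remark~\ref{rem:false}), and we replace it by an exact description of the domain of attraction. Theorem~\ref{thm:sym} contains~\cite[Theorem~5.2]{RST}, on symmetric value matrices. We do not revisit the results of~\cite{RST} on gradient structure and on approximate tracking of a moving eigenvector.

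All proofs are self-contained. Apart from calculus and linear algebra, they use only the basic theory of differential equations, including Gr\"onwall's inequality, and, once, Fubini's theorem.

\begin{table}[ht]
\caption{Results proved here. Each allows any number of heads and bounded time-varying query--key matrices. The numbering of~\cite{RST} is that of the version with a section on time-varying value matrices.}\label{tab}
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Result} & Theorem~\ref{thm:main} & Theorem~\ref{thm:causal} & Theorem~\ref{thm:sym}\\ \hline
\textbf{Counterpart in~\cite{RST}} & Theorem 4.1 & Theorem 5.1 & Theorem 5.2\\ \hline
\textbf{Attention} & Full or auto-regressive & Auto-regressive & Auto-regressive\\ \hline
\textbf{Value matrix} & Identity & Identity & Symmetric\\ \hline
\textbf{Initial conditions} & Any open hemisphere & Open conull set & Fixed hemisphere\\ \hline
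\end{tabular}
\end{table}

\subsection*{Notations and conventions}

There are $\ell\geq1$ tokens in $\R^{n+1}$, with $n\geq1$, and $h\geq1$ heads. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, and $\mathbb I$ for the identity matrix. Time runs over $[0,\infty)$. Time-dependent coefficients are measurable, solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. For continuous coefficients the solutions are the classical ones.

\section{Dynamics of the tokens}

\subsection{Configuration space}

Fix a symmetric positive-definite matrix $W$, and put $\ip xy=x^\top Wy$ and $|x|_W^2=\ip xx$. Each token lies on the ellipsoid $\E=\{y\in\R^{n+1}\mid |y|_W=1\}$, which is the sphere $\Sn$ when $W=\mathbb I$. The open hemisphere defined by $v\neq0$ and the consensus set are:
\[
\Hp(v)=\{y\in\E\mid v^\top y>0\},\qquad
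\mathcal C_\ell=\{(y,\dots,y)\mid y\in\E\}\subset(\E)^\ell .
\]

\subsection{Continuous-time attention model}

Head $\eta$ has a query--key matrix $P_\eta(t)$, and we assume throughout that $\sup_t\|P_\eta(t)\|<\infty$. Token $i$ attends to the indices in a set $J_i$, where $J_i=\{1,\dots,\ell\}$ for \emph{full} attention and $J_i=\{1,\dots,i\}$ for \emph{auto-regressive} attention. For $\by=(y_1,\dots,y_\ell)$, the attention weights, summed over the heads, are:
\[
a_{ij}(t,\by)=\frac1{\sqrt{n+1}}\sum_{\eta=1}^h
\frac{\exp(y_i^\top P_\eta(t)y_j)}{\sum_{k\in J_i}\exp(y_i^\top P_\eta(t)y_k)},\qquad j\in J_i,
\]
and $a_{ij}=0$ for $j\notin J_i$. In all three theorems the heads share a constant value matrix $U$. The model of~\cite{RST} then reads:
\begin{equation}\label{eq:model}
\boxed{\ \dot y_i=\sum_{j}a_{ij}\,Uy_j-g_i\,y_i,\qquad g_i=\sum_j a_{ij}\ip{y_i}{Uy_j},\qquad 1\leq i\leq\ell.\ }
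\end{equation}
Choose $B$ such that $|x^\top P_\eta(t)y|\leq B$ for all $x,y\in\E$ and all $\eta,t$. Every exponential above lies in $[e^{-B},e^B]$, so:
\begin{equation}\label{eq:c}
0<c:=\frac{h\,e^{-2B}}{\ell\sqrt{n+1}}\leq a_{ij}\leq h,\qquad j\in J_i.
\end{equation}
In particular, the $g_i$ are bounded. The weights are smooth functions of $\by$ and of the bounded matrices $P_\eta$, so they are Lipschitz in $\by\in(\E)^\ell$ with a constant $L$ independent of $t$. The vector field is tangent to the compact manifold $(\E)^\ell$. Hence a state prescribed at any time determines a unique solution on $[0,\infty)$, which depends continuously on that state.

\section{Full self-attention}

This section is aimed at full attention, but the proof applies unchanged to the auto-regressive model, and we will use it there too.

\begin{hypothesis}\label{hyp:main}
The attention in~\eqref{eq:model} is full or auto-regressive, and $U=\mathbb I$.
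\end{hypothesis}

We need the classical fact that cooperative linear systems preserve nonnegativity (see, e.g.,~\cite{Smith}). We include its usual proof.

\begin{lemma}\label{lem:pos}
Let $s_1,\dots,s_k$ be real functions with $\dot s_i\geq\sum_jm_{ij}(t)s_j$, where $|m_{ij}|\leq M$ for a constant $M$, and $m_{ij}\geq0$ for $i\neq j$. If all the $s_i$ are nonnegative at $t=0$, then they remain nonnegative.
\end{lemma}

\begin{proof}
Put $s_i^-=\max\{-s_i,0\}$ and $N=\sum_i(s_i^-)^2$. Since $-s_j\leq s_j^-$ and $-s_i^-s_i=(s_i^-)^2$, we have:
\[
\dot N=-2\sum_is_i^-\dot s_i\leq2\sum_{i,j}m_{ij}s_i^-s_j^-\leq2kMN .
\]
As $N(0)=0$, Gr\"onwall's inequality gives $N\equiv0$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp:main}, let $\by(0)\in\Hp(v)^\ell$, and put:
\[
m=\min_iv^\top y_i(0),\qquad R=\bigl(m^{-2}\,v^\top W^{-1}v-1\bigr)^{1/2}.
\]
Then $v^\top y_i(t)\geq m$ for all $i$ and $t$, and there is a point $y_*\in\Hp(v)$ such that:
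\[
|y_i(t)-y_*|_W\leq3R\,e^{-ct/2},\qquad 1\leq i\leq\ell,\quad t\geq0.
\]
In particular, $\mathcal C_\ell\cap\Hp(v)^\ell$ attracts every solution that starts in $\Hp(v)^\ell$.
\end{theorem}

\begin{proof}
For $\kappa\in\{0,c\}$, define $w(t)\in\R^{n+1}$ and $s_i(t)\in\R$ by:
\[
\dot w=\kappa\,(y_1-w),\qquad w(0)=W^{-1}v/m,\qquad s_i=\ip w{y_i}-1 .
\]
Then $s_i(0)\geq0$ and $|w(0)|_W^2-1=R^2$. Write $d_{ij}=1-\ip{y_i}{y_j}\geq0$. By~\eqref{eq:model}:
\begin{align*}
\dot s_i&=-\kappa\,(d_{i1}+s_i)+\sum_ja_{ij}(s_j+1)-g_i\,(s_i+1)\\
&=\sum_ja_{ij}s_j-(g_i+\kappa)\,s_i+\Bigl[\,\sum_ja_{ij}d_{ij}-\kappa\,d_{i1}\Bigr].
\end{align*}
The bracket is nonnegative because $a_{i1}\geq c\geq\kappa$. By Lemma~\ref{lem:pos}, $s_i(t)\geq0$ for all $i$ and $t$. For $\kappa=0$ this says that $v^\top y_i(t)\geq m$.

Now take $\kappa=c$. We have $\frac d{dt}|w|_W^2=2c\,(\ip w{y_1}-|w|_W^2)\leq-c\,(|w|_W^2-1)$, and therefore:
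\[
|y_i-w|_W^2=|w|_W^2-1-2s_i\leq|w|_W^2-1\leq R^2e^{-ct}.
\]
The case $i=1$ gives $|\dot w|_W\leq cRe^{-ct/2}$, so $w$ has a limit $y_*$ with $|w-y_*|_W\leq2Re^{-ct/2}$. The triangle inequality gives the stated bound. Passing to the limit, $y_*\in\E$ and $v^\top y_*\geq m>0$.
\end{proof}

\begin{remark}[Stability]\label{rem:stable}
Suppose that $p\in\E$ and $|y_i(0)-p|_W\leq\varepsilon\leq1$ for all $i$. With $v=Wp$ we get $m\geq1-\varepsilon^2/2\geq1/2$, hence $R^2=(1-m^2)/m^2\leq4\varepsilon^2$. Thus $|y_i(t)-y_*|_W\leq6\varepsilon e^{-ct/2}$, and $\mathcal C_\ell$ is exponentially stable. Since~\eqref{eq:c} holds at all times, this estimate and Theorem~\ref{thm:main} apply from any initial time.
\end{remark}

\begin{remark}[Closest proofs in the literature]\label{rem:compare}
Exponential consensus from a hemisphere is a known phenomenon, and the case $\kappa=0$ above is the familiar invariance of a fixed cap. What we add is the case $\kappa=c$, in which the same computation proves convergence. The earlier routes to convergence are as follows.
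\begin{enumerate}
\item The proof in~\cite{RST} differentiates $\max_i(1-v^\top y_i)$ by Danskin's theorem, establishes a uniform continuity lemma, and appeals to a Barbalat-type theorem. It assumes that each $P_\eta$ is uniformly continuous. It gives neither a rate nor a limit point.
\item The cone collapse lemma of~\cite{GLPR}, restated in~\cite{Rigollet}, concerns one head with constant weights. Its proof has two stages. A qualitative argument produces the limit point, and a second differential inequality, centered at that point, produces the rate.
\item A hemisphere can be flattened by the gnomonic projection~\cite{LagemanSun}, or the dynamics can be lifted to Euclidean space~\cite{Thunberg}. One must then control the transformed weights and prove, or quote, a convergence theorem for Euclidean consensus.
\item Ye~\cite[Section~6]{Ye} obtains explicit rates from a lower bound on the weights, using Dini derivatives of the diameter. These results require pairwise non-obtuse tokens or $n=1$. That paper also uses a negative-part estimate, as in Lemma~\ref{lem:pos}, for invariance.
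\end{enumerate}
The proof above involves no nonsmooth derivative, no limit-set argument and no change of coordinates. An auxiliary vector that rotates rigidly appears in~\cite{ShiLiZhu}, in a hemisphere result for nonidentical oscillators. We are not aware of an earlier use of one that follows an agent and so contracts the cap.
\end{remark}

\section{Auto-regressive self-attention}

From now on the attention is auto-regressive and, as in~\cite[Section~5]{RST}, $W=\mathbb I$. For every $i$, the first $i$ tokens form a closed system of the form~\eqref{eq:model}.

\subsection{Identity value matrix}

\begin{hypothesis}\label{hyp:causal}
The attention in~\eqref{eq:model} is auto-regressive, and $W=U=\mathbb I$.
\end{hypothesis}

With $\Pi_y=\mathbb I-yy^\top$, the equations become $\dot y_i=\sum_{j<i}a_{ij}\Pi_{y_i}y_j$. The first token therefore stays at $p=y_1(0)$. Let $\B_i\subset(\Sn)^i$ be the set of initial conditions for which $y_1,\dots,y_i$ all converge to $p$. Since $y_1\equiv p$, this is the domain of attraction of $\mathcal C_i$. Theorem~\ref{thm:main} gives:
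\begin{equation}\label{eq:crit}
(y_1(0),\dots,y_i(0))\in\B_i\iff
y_1(t),\dots,y_i(t)\in\Hp(v)\ \text{ for some $t$ and $v$}.
\end{equation}
By continuous dependence, $\B_i$ is open.

\begin{lemma}\label{lem:one}
Assume Hypothesis~\ref{hyp:causal}, let $2\leq i\leq\ell$, and fix $\by^0\in\B_{i-1}$. There is exactly one $q\in\Sn$ with $(\by^0,q)\notin\B_i$. The $i$-th token started at $q$ converges to $-p$.
\end{lemma}

\begin{proof}
Call $q$ exceptional if $(\by^0,q)\notin\B_i$. The trajectories $y_1,\dots,y_{i-1}$ do not depend on $q$, and $\varepsilon(t)=\max_{j<i}|y_j(t)-p|$ tends to zero.

\emph{Limit.} Let $y_i(0)$ be exceptional. For any $t$, the vector $v=p+y_i(t)$ satisfies $|v|\leq2$ and $v^\top p=v^\top y_i(t)=1+p^\top y_i(t)$. Thus $v^\top y_j(t)\geq1+p^\top y_i(t)-2\varepsilon(t)$ for all $j\leq i$. By~\eqref{eq:crit}, this forces $1+p^\top y_i(t)\leq2\varepsilon(t)$, so $y_i\to-p$.

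\emph{Uniqueness.} Let $y$ and $\tilde y$ be trajectories of the $i$-th token from exceptional points, with weights $a_{ij}$ and $\tilde a_{ij}$, and put $\xi=y-\tilde y$. Using $\xi^\top y=-\xi^\top\tilde y=|\xi|^2/2$ and $|a_{ij}-\tilde a_{ij}|\leq L|\xi|$, we obtain:
\begin{align*}
\frac12\frac d{dt}|\xi|^2
&=\sum_{j<i}\Bigl(a_{ij}\,\xi^\top(\Pi_y-\Pi_{\tilde y})y_j+(a_{ij}-\tilde a_{ij})\,\xi^\top\Pi_{\tilde y}y_j\Bigr)\\
&\geq|\xi|^2\sum_{j<i}\Bigl(-\tfrac12a_{ij}\,(y+\tilde y)^\top y_j-L\,|\Pi_{\tilde y}y_j|\Bigr).
\end{align*}
Here $(y+\tilde y)^\top y_j\to-2$, $\Pi_{\tilde y}y_j\to0$ and $a_{ij}\geq c$. Hence $|\xi|$ is eventually nondecreasing. It also tends to zero, so it vanishes for large $t$. Uniqueness of solutions gives $y(0)=\tilde y(0)$.

\emph{Existence.} Let $O_t$ be the set of $q\in\Sn$ for which $y_1(t),\dots,y_i(t)\in\Hp(p)$. These sets are open, and they increase with $t$ by Theorem~\ref{thm:main}. If no point were exceptional, they would cover $\Sn$, and compactness would give $O_T=\Sn$ for some $T$. But solving the $i$-th equation backwards from $y_i(T)=-p$ yields a point outside $O_T$.
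\end{proof}

\begin{theorem}\label{thm:causal}
Under Hypothesis~\ref{hyp:causal}, the set $\mathcal C_\ell$ is asymptotically stable, and its domain of attraction $\B_\ell$ is open and of full measure. More precisely, $\B_1=\Sn$, and there are maps $q_i:\B_{i-1}\to\Sn$ such that:
\[
\B_i=\{(\by,y)\in\B_{i-1}\times\Sn\mid y\neq q_i(\by)\},\qquad2\leq i\leq\ell .
\]
\end{theorem}

\begin{proof}
Stability is Remark~\ref{rem:stable}, openness follows from~\eqref{eq:crit}, and the formula is Lemma~\ref{lem:one}. A point of $\Sn$ has measure zero, so Fubini's theorem and induction on $i$ show that $\B_i$ has full measure.
\end{proof}

\begin{remark}[The exceptional point need not be the antipode]\label{rem:false}
According to~\cite[Theorem~5.1]{RST}, $\B_\ell$ contains every configuration with $y_j\neq-y_1$ for all $j\geq2$. This is correct for $\ell=2$: the pair $(p,-p)$ is an equilibrium, so $q_2(p)=-p$. For $\ell\geq3$ it fails for every choice of the bounded matrices $P_\eta(t)$.

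Indeed, take orthogonal unit vectors $p,u$ and start three tokens at $(p,u,-p)$. In the identity
\[
u^\top\dot y_3=a_{31}\,u^\top\Pi_{y_3}p+a_{32}\,u^\top\Pi_{y_3}y_2,
\]
the factors multiplying $a_{31}$ and $a_{32}$ equal $0$ and $1$ at $t=0$. By~\eqref{eq:c}, $u^\top\dot y_3\geq c/2$ for small $t$. At a small time $t>0$ we thus have $u^\top y_2>0$, $u^\top y_3>0$ and $u^\top y_1=0$. All three tokens then lie in $\Hp(u+\sigma p)$ for small $\sigma>0$. By~\eqref{eq:crit}, $(p,u,-p)\in\B_3$, so $q=q_3(p,u)$ differs from $-p$. No entry of the configuration $(p,u,q,p,\dots,p)$ equals $-p$, yet its third token converges to $-p$.

The cascade argument of~\cite{RST} works on $\Sn\setminus\{-p\}$, and this set need not be invariant for a token whose predecessors are still moving.
\end{remark}

\begin{remark}[Closest results in the literature]
Almost global convergence for one head and constant weights is~\cite[Theorem~4.1]{KPR}. Induction on the tokens comes from that paper and from~\cite{RST}. The discussion in~\cite{KPR} points to the stable manifold theorem, and expects time dependence to complicate the proof considerably. Here the comparison of two trajectories takes the place of that theorem. Related statements, in which a single trajectory or finitely many initial angles are exceptional, appear for other value matrices in~\cite{Nguyen,Yi}.
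\end{remark}

\subsection{Symmetric value matrix}

\begin{hypothesis}\label{hyp:sym}
The attention in~\eqref{eq:model} is auto-regressive, $W=\mathbb I$, and $U$ is symmetric with a simple largest eigenvalue $\lambda>0$.
\end{hypothesis}

Let $v$ be a unit eigenvector for $\lambda$, let $\delta>0$ be the gap between $\lambda$ and the next eigenvalue, and put $\rho=\|U\|/\lambda\geq1$. We again use Lemma~\ref{lem:pos} to keep the tokens inside moving half-spaces, which now depend on the token.

\begin{theorem}\label{thm:sym}
Assume Hypothesis~\ref{hyp:sym}, let $\by(0)\in\Hp(v)^\ell$, and put $r=\max_j|y_j(0)-v|/(v^\top y_j(0))$. Then:
\[
|y_i(t)-v|\leq\sqrt{2n}\;r\,\rho^{\,i-1}e^{-c\delta t},\qquad1\leq i\leq\ell,\quad t\geq0.
\]
In particular, $(v,\dots,v)$ is an exponentially stable equilibrium that attracts all of $\Hp(v)^\ell$.
\end{theorem}

\begin{proof}
Let $u\perp v$ be a unit eigenvector of $U$ with eigenvalue $\mu$. Put $b_i=v^\top y_i$ and $z_i=\rho^{1-i}e^{c\delta t}\,u^\top y_i$. By~\eqref{eq:model}:
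\[
\dot b_i=\lambda\sum_{j\leq i}a_{ij}b_j-g_ib_i,\qquad
\dot z_i=\mu\sum_{j\leq i}a_{ij}\rho^{\,j-i}z_j+(c\delta-g_i)z_i .
\]
Lemma~\ref{lem:pos} gives $b_i\geq0$ for all $i$. We claim that $|z_i|\leq rb_i$ at all times. Suppose that this holds for all $j<i$, which is no assumption if $i=1$. The function $s=rb_i-z_i$ satisfies $s(0)\geq0$, because $|z_i(0)|\leq|u^\top(y_i(0)-v)|\leq rb_i(0)$. Moreover:
\[
\dot s=(\mu a_{ii}+c\delta-g_i)\,s+\bigl((\lambda-\mu)a_{ii}-c\delta\bigr)\,rb_i+\sum_{j<i}a_{ij}\bigl(\lambda rb_j-\mu\rho^{\,j-i}z_j\bigr).
\]
The middle term is nonnegative since $\lambda-\mu\geq\delta$ and $a_{ii}\geq c$. The sum is nonnegative since $|\mu|\rho^{\,j-i}\leq\lambda$ for $j<i$. Lemma~\ref{lem:pos} with $k=1$ gives $s\geq0$. Replacing $u$ by $-u$ completes the induction.

Thus $|u^\top y_i|\leq r\rho^{\,i-1}e^{-c\delta t}$. Summing over an orthonormal eigenbasis $u_1,\dots,u_n$ of $v^\perp$, and using $0\leq b_i\leq1$, we conclude:
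\[
|y_i-v|^2=2(1-b_i)\leq2(1-b_i^2)=2\sum_{k=1}^n(u_k^\top y_i)^2\leq2n\,r^2\rho^{\,2(i-1)}e^{-2c\delta t}.\qedhere
\]
\end{proof}

\begin{remark}[Closest results in the literature]
For one head, and without a rate, this is~\cite[Theorem~5.2]{RST}, proved there by input-to-state stability and a theorem on cascades. Eigencoordinates and an invariant cone are used by Kuehn and Yoon~\cite{KuehnYoon} for full attention, when the query--key matrix equals $U$ and $\lambda$ dominates the other eigenvalues in modulus. Yi~\cite[Appendix~B]{Yi} combines positivity with ratios of coordinates in the auto-regressive case. In the proof above, the factors $\rho^{1-i}$ absorb the influence of the preceding tokens, so that stability and convergence follow from a single inequality.
\end{remark}

\end{document}
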